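# The round complexity of privately learning Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted curator can privately learn a Gaussian from a number of samples that does not depend on its condition number $\kappa$ (Ashtiani and Liaw, COLT 2022). Algorithms that see the data only through locally randomized messages or noisy sums instead whiten it over many adaptive rounds. We prove that these rounds are necessary, and we determine how many are needed.

In every dimension $d\ge3$, learning to total variation distance $\alpha$ from $n$ users under $\varepsilon$-local differential privacy takes $\Theta(1+\log\kappa/\log(n\varepsilon^2))$ rounds, for all $n$ above $\tilde O(d^4/\alpha^2\varepsilon^2)$. With $r$ rounds and $d\ge16(r+1)$, the optimal number of users is $\kappa^{2/r}/\varepsilon^2$, up to factors polynomial in $d$, $1/\alpha$ and $\log\kappa$. With one round it is $\tilde\Theta(d^4\kappa^2/\alpha^2\varepsilon^2)$. For a composition of $r$ Gaussian mechanisms with arbitrary feature maps, the optimal exponent of $\kappa$ is $1/r$. In each model, recursive preconditioning attains the optimal exponent.

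## 1 Introduction

The hard part of privately learning a Gaussian is finding the right coordinates. Noise calibrated to the largest eigenvalue of the covariance matrix erases the small eigenvalues, which matter just as much in total variation (TV) distance. A private learner therefore needs a preconditioner, and there are two known kinds.

The first kind is iterative. Kamath, Li, Singhal and Ullman [KLSU19] release a noisy second moment matrix, use it to partially whiten the data, and repeat. CoinPress [BDKU20] is a practical version. These methods touch the data only through noisy sums, so they can be run with secure aggregation or with noise added by each user. Their drawback is that the number of rounds grows with the condition number $\kappa$, and each round is a new exchange with the users.

The second kind takes one step. Ashtiani and Liaw [AL22] compute covariance matrices on blocks of about $d$ samples, average those that agree, and mask the average with noise shaped by the average itself. Their sample complexity has no dependence on $\kappa$. They single out the absence of iteration as what separates their method from [KLSU19, BDKU20, KMSSU22]. However, their algorithm needs a curator who holds the raw data. It is natural to ask for both advantages at once.

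> Can Gaussians be learned under local differential privacy in a few rounds, from $\mathrm{poly}(d,\log\kappa)$ users?

There is reason for hope. In one dimension, one or two rounds suffice, with only logarithmic dependence on the range of the variance [JKMW19]: different users report on different scales in parallel. In higher dimensions users could likewise report digits, hashes or any other nonlinear features of their samples. The same possibility arises in the central model.

> Can a better choice of statistics make a given number of noisy sums more powerful than recursive preconditioning?

### 1.1 Main Results

In terms of the dependence on $\kappa$, the answer to both questions is no. Throughout, the task is to learn $\mathcal N(0,\Sigma)$, where $I\preceq\Sigma\preceq\kappa I$, to TV distance $\alpha$. We first determine the number of rounds up to a constant factor.

**Theorem 1.1 (Informal).** *Let $d\ge3$. For every $n$ above $\tilde O(d^4/\alpha^2\varepsilon^2)$, the least number of rounds in which an $\varepsilon$-locally private protocol with $n$ users can learn the Gaussian is*
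$$\Theta\Big(1+\frac{\log\kappa}{\log(n\varepsilon^2)}\Big).$$

The formal statement is Corollary 6.3. The lower bound allows messages of any length and lets each user speak in every round. It holds even for approximating $\det\Sigma$. Thus in $\mathbb R^3$ a polylogarithmic number of users suffices with $O(\log\kappa/\log\log\kappa)$ rounds, while any fixed number of rounds requires $\kappa^{\Omega(1)}$ users.

Our main result gives the exact value of each additional round.

**Theorem 1.2 (Informal).** *Let $d\ge16(r+1)$. The optimal number of users for an $r$-round $\varepsilon$-locally private learner satisfies*
$$\Omega\Big(\frac{d\,\kappa^{2/r}}{r^3\varepsilon^2}\Big)\le n\le\tilde O\Big(\frac{d^4}{\alpha^2\varepsilon^2}+\frac{d^3}{\varepsilon^2}\Big(\frac{\kappa\sqrt d}{\alpha}\Big)^{2/r}\Big).$$
*For $r=1$ it is $\tilde\Theta(d^4\kappa^2/\alpha^2\varepsilon^2)$.*

See Theorems 5.3, 5.4 and 6.2. The general lower bound still holds for the total number of samples if each user has up to $d/(16(r+1))$ of them. So statistics computed on blocks somewhat smaller than those of [AL22] do not help.

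Next we turn to noisy sums.

**Theorem 1.3 (Informal).** *Fix $r$, and let $d$ be a sufficiently large multiple of $\log\kappa$. At constant privacy and accuracy, an adaptive composition of $r$ Gaussian mechanisms, each applied to a sum of arbitrary features, needs $\kappa^{1/r-o(1)}$ samples. Recursive preconditioning uses $\kappa^{1/r+o(1)}$.*

See Theorems 5.5 and 6.2. When the rounds use disjoint batches of users, we obtain the exponent $1/r$ for every additive noise distribution and all $d\ge16(r+1)$. The same exponent governs the tolerance of $r$-round statistical query algorithms, even those making $2^{\Omega(d/r)}$ queries.

The algorithm behind the upper bounds is that of [KLSU19, BDKU20]; our contribution is the lower bounds. Except for one-round local protocols, we do not determine the polynomial factor in $d$ that multiplies the power of $\kappa$.

### 1.2 Techniques

Consider the Gaussian vector $(z,\,Az+\eta y)$, where $z$ is standard Gaussian, $A$ is an unknown matrix, and $\eta$ is small. An analyst who knows $A$ can subtract $Az$ and study $y$ at full strength. We show that to an analyst who does not know $A$, the term $Az$ acts like independent noise of constant size.

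This is not true of the distribution itself. It lies very close to a subspace, and some bounded test functions are extremely sensitive to $y$. The claim concerns one test function, fixed before $A$ is drawn. The $q$-th moment over $A$ of its expectation involves only $q$ samples $z_1,\dots,z_q$. As long as these are linearly independent, the vectors $Az_1,\dots,Az_q$ contain independent Gaussian components. These components smooth each of the $q$ copies of the test function separately, however rough it is.

Once the test function is smooth, the covariance of $y$ changes its expectation by order $\eta^2$. There is no first-order term because $y$ is centered. Detecting such a change takes about $\eta^{-4}$ users under local privacy and $\eta^{-2}$ users with noisy sums.

We then give $y$ the same form and repeat $r$ times, so that $\kappa\approx\eta^{-2r}$. A round may reveal the outermost unknown matrix completely, but it reveals almost nothing about the later ones. After $r$ rounds the innermost matrix is still unknown. The bounds $\eta^{-4}\approx\kappa^{2/r}$ and $\eta^{-2}\approx\kappa^{1/r}$ follow.

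### 1.3 More on related work

In the central model, efficient learners with no dependence on $\kappa$ were given in [AL22, KMSSU22, KMV22]. For spectral estimation, about $d^{3/2}/\varepsilon$ samples are sufficient [BHS23] and necessary [Nar23]. These works do not restrict how the data is accessed. Private preconditioning is also used in federated optimization; see, for example, [KKR26].

The power of interaction in the local model has been studied since [KLNRS11], which separated one round from two using a parity problem. Joseph, Mao and Roth [JMR20] separated $r$ from $r+1$ rounds of sequential interaction using pointer chasing. For natural problems, lower bounds against *non-interactive* protocols are known for large-margin classification and convex optimization [DF19, DF20], and for sparse estimation [ACST22]. Smith, Thakurta and Upadhyay [STU17] proved round lower bounds for optimization methods that query the loss near chosen points. Interaction in vertically partitioned regression is studied in [ACC26]. We know of no earlier lower bound on the number of rounds needed to learn a Gaussian.

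Several of our tools are standard. Revealing one layer per round follows the pattern of pointer-chasing arguments. The bound on the information in one private message is in the style of [DJW18], and replacing users one at a time is in the style of [CU21]. Studying a random projection through several independent samples goes back to Diaconis and Freedman [DiF84]. Moment bounds over a random subspace were used for statistical query lower bounds against singular distributions in [DKRS23].

## 2 Preliminaries

We write $|x|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. For a real random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For a distribution $P$ we write $Pf=\int f\,dP$. The letters $c,C$ denote positive universal constants that may change from line to line. The notation $\tilde O$ hides factors polynomial in $r$ and $\log(d\kappa/\alpha\varepsilon)$, and in $\log(1/\delta)$ when $\delta$ appears. We assume $\varepsilon\le1$.

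Let $\mathcal G_{d,\kappa}=\{\mathcal N(0,\Sigma):I\preceq\Sigma\preceq\kappa I\}$. An *$\alpha$-learner* outputs, for each member of $\mathcal G_{d,\kappa}$, a distribution within TV distance $\alpha$ of it with probability at least $2/3$.

### 2.1 Probability Facts

**Fact 2.1** ([DMR18, Theorem 1.1]). *Let $\Sigma_1,\Sigma_2\succ0$ and $\rho=\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}$. Then $\rho/100\le d_{\rm TV}(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2))\le3\rho/2$.*

**Fact 2.2** ([Pis86, Theorem 2.2]). *Let $\omega$ have independent $\mathcal N(0,v)$ coordinates, and let $F$ be bounded and continuously differentiable. For $q\ge2$,*
$$\|F(\omega)-\mathbb EF(\omega)\|_q\le C\sqrt{qv}\,\big\||\nabla F(\omega)|\big\|_q.$$

**Fact 2.3** ([HMT11, Proposition A.3]). *Let $Z$ be an $m\times j$ standard Gaussian matrix with $2\le j\le m$, and let $\lambda=\lambda_{\min}(Z^\top Z)$. For all $x>0$,*
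$$\mathbb P\Big[\lambda^{-1/2}\ge\frac{e\sqrt m}{m-j+1}\,x\Big]\le x^{-(m-j+1)}.$$
*Integrating this tail gives $\|1/\lambda\|_q\le C/m$ whenever $q\le j\le m/4$.*

**Fact 2.4.** *Let $N$ be a $d\times d$ matrix with independent centered Gaussian entries of variance at most $v$. Then $\mathbb E\|N\|\le2\sqrt{vd}$ and $(\mathbb E\|N\|^q)^{1/q}\le C\sqrt{v(d+q)}$.*

For equal variances, Fact 2.4 is in [Ver18, §7.3]. The general case follows by adding independent Gaussians to the entries and applying Jensen's inequality.

### 2.2 Models of private access

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\mathbb P[\mathcal M(D)\in E]\le e^\varepsilon\mathbb P[\mathcal M(D')\in E]+\delta$ for all events $E$ and all inputs $D,D'$ that differ in one user's data. In each model below, the users' data are drawn independently from a distribution $P$. The analyst chooses each round's instructions from the transcript so far, which includes the analyst's coins.

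1. **Local protocols.** In each round all $n$ users simultaneously send messages from a countable set. Each message depends on the transcript and on the sender's data and private coins. The whole transcript must be $(\varepsilon,0)$-DP.
2. **Batched sums.** In each round the analyst chooses a vector-valued map $f$, a noise distribution, and a batch of fresh users. The analyst receives $\sum_if(X_i)+Z$, summed over the batch, where the noise $Z$ is independent of the data. The sum must be $(\varepsilon,\delta)$-DP; equivalently, $x\mapsto f(x)+Z$ must be. At most $n$ users are used in total.
3. **Gaussian compositions.** In each round the analyst chooses $f$ with $|f|\le1$ and receives $\sum_{i=1}^nf(X_i)+\mathcal N(0,I)$. All rounds use the same users. After translating and scaling $f$, this covers every Gaussian mechanism for a sum whose noise standard deviation is at least its $\ell_2$-sensitivity.
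4. **Statistical queries (SQ).** In each round the analyst submits functions $f$ with values in $[-1,1]$, at most $Q$ over all rounds. An oracle returns each $Pf$ with an arbitrary error of size at most $\tau$.

The feature maps may have any finite dimension, and there is no bound on running time. Cryptographic protocols that emulate a curator lie outside these models.

## 3 A framework for round lower bounds

We isolate one property of a prior and show that it yields round lower bounds. We then give a tool for verifying it.

### 3.1 Concealing towers

**Definition 3.1 (Concealing tower).** A *tower of depth $r$* is a family of distributions $P_\theta$, indexed by a random parameter $\theta=(\theta_1,\dots,\theta_{r+1})$ with independent components. Write $P_t=\mathbb E[P_\theta\mid\theta_{\le t}]$ for the mixture over the later components. For $q\ge2$, the tower is *$(\sigma,q)$-concealing* if
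$$\mathbb E\big[\,|P_\theta f-P_tf|^q\ \big|\ \theta_{<t}\big]\le\sigma^q$$
for every $t\in[r]$, every value of $\theta_{<t}$, and every measurable $f$ with values in $[-1,1]$.

In words, a test chosen without knowing $\theta_t$ may learn about $\theta_t$, but it barely responds to the later components. Call a random variable $\tilde T$ *blind* if $(\theta_{\le r},\tilde T)$ is independent of $\theta_{r+1}$. The next lemma is proved in Appendix A.

**Lemma 3.2.** *Run an $r$-round protocol on $P_\theta$, drawn from a $(\sigma,q)$-concealing tower of depth $r$, and let $T$ be its transcript. There is a blind $\tilde T$ such that the TV distance between $(\theta,T)$ and $(\theta,\tilde T)$ is at most*

1. *$C\varepsilon\sigma\sqrt{nr}$ for local protocols;*
2. *$n(\varepsilon\sigma+2\delta)$ for batched sums;*
3. *$Q(\sigma/\tau)^q$ for statistical queries, with a suitable valid oracle.*

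*For one-round local protocols, we also have $D_{\rm KL}((\theta,T)\,\|\,(\theta,\tilde T))\le Cn\varepsilon^2\sigma^2$.*

Call a tower *$\alpha$-hard* for $\mathcal G_{d,\kappa}$ if two conditions hold. First, after the samples are multiplied by a fixed scalar, $P_\theta\in\mathcal G_{d,\kappa}$ with probability at least $0.96$. Second, no blind output is within TV distance $\alpha$ of $P_\theta$ with probability more than $1/2$.

**Corollary 3.3.** *Suppose there is an $\alpha$-hard, $(\sigma,q)$-concealing tower of depth $r$. Then an $r$-round $\alpha$-learner satisfies*

1. *$nr\varepsilon^2\sigma^2\ge c$ if it is a local protocol;*
2. *$n\varepsilon\sigma\ge1/20$ if it uses batched sums with $\delta\le1/(40n)$;*
3. *$Q(\sigma/\tau)^q\ge1/10$ if it uses statistical queries.*

*Proof.* The learner succeeds with probability at least $0.96\cdot\frac23=0.64$ on $T$, and at most $1/2$ on $\tilde T$. So the distance in Lemma 3.2 is at least $1/10$. ∎

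### 3.2 An unknown matrix acts as noise

The next lemma lets us replace an arbitrary test function by a smoothed one. The parameter $k$ is the number of samples per user; take $k=1$ on a first reading.

**Lemma 3.4.** *Let $q$ be even and $kq\le m$. Let $A\in\mathbb R^{p\times m}$ have independent $\mathcal N(0,v)$ entries, and let $\omega$ be independent of $A$. Let $z\in\mathbb R^{m\times k}$ and $g\in\mathbb R^{p\times k}$ be standard Gaussian. Suppose $h$ is bounded and measurable, and that for all fixed $z$, $u$ and $s>0$,*
$$\Big(\mathbb E_\omega\big|\mathbb E_g\,h(z,u+\sqrt s\,g,\omega)\big|^q\Big)^{1/q}\le\psi(z,s).$$
*Then*
$$\mathbb E_{A,\omega}\big(\mathbb E_z\,h(z,Az,\omega)\big)^q\le\mathbb E\prod_{i=1}^q\psi(z_i,v\lambda),$$
*where $z_1,\dots,z_q$ are independent copies of $z$, $Z=[z_1\cdots z_q]$, and $\lambda=\lambda_{\min}(Z^\top Z)$.*

*Proof.* The left side equals $\mathbb E_Z\mathbb E_{A,\omega}\prod_ih(z_i,Az_i,\omega)$. Fix $Z$. The rows of $AZ$ are independent centered Gaussians with covariance $vZ^\top Z\succeq v\lambda I$. Hence $(Az_i)_{i\le q}$ has the same law as $(u_i+\sqrt{v\lambda}\,g_i)_{i\le q}$. Here the $g_i$ are independent standard Gaussians, and $[u_1\cdots u_q]$ is an independent Gaussian matrix with row covariance $v(Z^\top Z-\lambda I)$.

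Integrating over the $g_i$ first, the inner expectation becomes
$$\mathbb E_u\mathbb E_\omega\prod_{i=1}^q\mathbb E_g\,h(z_i,u_i+\sqrt{v\lambda}\,g,\omega).$$
Hölder's inequality in $\omega$ bounds this by $\prod_i\psi(z_i,v\lambda)$. ∎

## 4 A lower bound in three dimensions

Our first application is a Gaussian concentrated near a plane in $\mathbb R^3$. Each component of $\theta$ specifies the next few digits of the plane.

Let $\eta\le1/2$, let $A_1,\dots,A_{r+1}\sim\mathcal N(0,I_2)$, and let $b\in[0,1]$ be a random variable, all independent. Put $\theta_t=A_t$ for $t\le r$ and $\theta_{r+1}=(A_{r+1},b)$. With $z\sim\mathcal N(0,I_2)$ and $\xi\sim\mathcal N(0,1)$, let $P_\theta$ be the law of
$$\big(z,\ \langle w,z\rangle+\eta^rb\,\xi\big),\qquad w=\sum_{t=1}^{r+1}\eta^{t-1}A_t.\tag{4.1}$$

**Lemma 4.1.** *This tower is $(C\sqrt\eta,2)$-concealing.*

*Proof.* Fix $t$ and $\theta_{<t}$, and let $\omega=\theta_{>t}$. An invertible linear map that depends only on $\theta_{<t}$ takes the sample to $(z,\langle A_t,z\rangle+\eta y)$, where
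$$y=\Big\langle\sum_{j>t}\eta^{j-t-1}A_j,\,z\Big\rangle+\eta^{r-t}b\,\xi,\qquad\mathbb E[y^2\mid z]\le2|z|^2+1.$$
View $f$ as a function in these coordinates, and define
$$h(z,u,\omega)=\mathbb E_\xi f(z,u+\eta y)-\mathbb E_{\omega,\xi}f(z,u+\eta y).$$
Then $P_\theta f-P_tf=\mathbb E_zh(z,\langle A_t,z\rangle,\omega)$.

The function $u\mapsto\mathbb E_gf(z,u+\sqrt s\,g)$ is bounded by $1$ and is $s^{-1/2}$-Lipschitz. A standard deviation is at most the $L^2$ distance to any constant, so we may compare with the value of this function at $u$. This shows that Lemma 3.4 applies with
$$\psi(z,s)^2=\min\{1,\ \eta^2(2|z|^2+1)/s\}.$$
Taking $m=q=2$ gives
$$\mathbb E(P_\theta f-P_tf)^2\le\mathbb E\min\{1,\eta^2R^2\},\qquad R^2=(2\|Z\|_F^2+1)/\lambda.$$

By Fact 2.3, $\mathbb P[\lambda^{-1/2}\ge x]\le C/x$. The ratio $\|Z\|_F/\sqrt\lambda$ is independent of $\|Z\|_F$, so
$$\mathbb P\big[\|Z\|_F/\sqrt\lambda\ge x\big]\cdot\mathbb P[\|Z\|_F\le1]\le\mathbb P[\lambda^{-1/2}\ge x].$$
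Therefore $\mathbb P[R\ge x]\le C/x$, and
$$\mathbb E\min\{1,\eta^2R^2\}=\int_0^1\mathbb P[R\ge\sqrt x/\eta]\,dx\le C\eta.\qquad∎$$

**Theorem 4.2.** *Let $d\ge3$, $\alpha\le1/3$ and $\kappa\ge C^r$. An $r$-round $\alpha$-learner for $\mathcal G_{d,\kappa}$ satisfies*

1. *$n\ge c\,\kappa^{1/(2r)}/(r\varepsilon^2)$ if it is a local protocol;*
2. *$n\ge c\,\kappa^{1/(4r)}/\varepsilon$ if it uses batched sums with $\delta\le1/(40n)$;*
3. *$Q/\tau^2\ge c\,\kappa^{1/(2r)}$ if it uses statistical queries.*

*The same bounds hold for estimating $\det\Sigma$ within a factor of $9$.*

*Proof.* Take $b$ uniform on $\{1/10,1\}$. Append $d-3$ independent standard Gaussian coordinates to (4.1). Averaging $f$ over them shows that Lemma 4.1 still holds.

Each coordinate of $w$ has variance at most $4/3$, so $|w|\le3$ with probability at least $1-e^{-27/8}>0.96$. In that case the shear $(z,u)\mapsto(z,u+\langle w,z\rangle)$ and its inverse have norm at most $4$. The eigenvalues of $\Sigma$ then lie in $[\eta^{2r}/1600,\,16]$. Define $\eta$ by $\kappa=25600\,\eta^{-2r}$. Then $\eta\le160\,\kappa^{-1/(2r)}\le1/2$.

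For fixed $w$, the two values of $b$ give Gaussians at TV distance $d_{\rm TV}(\mathcal N(0,1),\mathcal N(0,1/100))$. This exceeds $2/3$, as the interval $[-1/5,1/5]$ shows. Their determinants differ by a factor of $100$. In either task an output is correct for at most one value of $b$, so a blind output succeeds with probability at most $1/2$. Now apply Corollary 3.3, whose proof is the same for the determinant. ∎

The same tower gives a speed limit for noiseless linear regression with two features. In the central model this problem is solved exactly from $O(\log(1/\delta)/\varepsilon)$ samples by the subspace algorithm of [AL22].

**Corollary 4.3.** *Suppose an $r$-round local protocol receives samples $(z,\langle w,z\rangle)$ with $z\sim\mathcal N(0,I_2)$, and estimates every $w\in\mathbb R^2$ within distance $\Delta$ with probability $2/3$. Then $\Delta\ge\big(c/(1+rn\varepsilon^2)\big)^r$.*

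*Proof.* Take $b=0$ and $\eta=c/(1+rn\varepsilon^2)$, so that the distance in Lemma 3.2 is below $1/10$. A blind output is within $\eta^r$ of $w$ with probability at most $\mathbb P[|A_{r+1}|\le1]<1/2$. Hence $\Delta>\eta^r$. ∎

## 5 The optimal exponent

In (4.1) the later components shift the sample, so they have a first-order effect. To obtain the optimal exponent we give each layer its own coordinates. The later layers then enter only through a covariance matrix.

Let $\kappa\ge9$, $\alpha\le\alpha_0:=10^{-6}$ and $d\ge16(r+1)$. Set
$$m=\Big\lfloor\frac d{2(r+1)}\Big\rfloor,\quad p=d-(r+1)m,\quad v=\frac{10^{-4}}d,\quad\eta=\Big(\frac9\kappa\Big)^{1/(2r)},\quad a=\frac{10^6\alpha}{\sqrt m}.$$
Note that $p\ge d/2$ and $\eta,a\le1$. For $t\in[r+1]$, let $\theta_t=A_t$ be a $(d-tm)\times m$ matrix with independent $\mathcal N(0,v)$ entries.

To draw a sample $X$, take independent standard Gaussians $\xi_1,\dots,\xi_{r+1}\in\mathbb R^m$ and $\xi_{r+2}\in\mathbb R^p$. Put
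$$Y_{r+1}=(\xi_{r+1},\ aA_{r+1}\xi_{r+1}+\xi_{r+2}),\qquad Y_t=(\xi_t,\ A_t\xi_t+\eta Y_{t+1})\quad(t=r,\dots,1),$$
and let $X=Y_1$. In matrix form,
$$X=(I+N)D\xi.\tag{5.1}$$
Here $N$ is strictly block lower triangular, with $A_1,\dots,A_r,aA_{r+1}$ below its successive diagonal blocks. The matrix $D$ is diagonal, with values $1,\eta,\dots,\eta^{r-1},\eta^r,\eta^r$ on the $r+2$ blocks.

**Lemma 5.1.** *This tower is $\alpha$-hard for $\mathcal G_{d,\kappa}$. In fact, a blind output is within TV distance $\alpha$ of $P_\theta$ with probability at most $e^{-pm}$.*

*Proof.* By Fact 2.4 and Markov's inequality, $\|N\|\le1/2$ with probability at least $0.96$. On this event the covariance of (5.1) has eigenvalues in $[\eta^{2r}/4,\,9/4]$. The ratio of these endpoints is $\kappa$.

Now fix $\theta_{\le r}$ and an output. The sample is a fixed invertible linear image of $(\xi_1,\dots,\xi_r,Y_{r+1})$. Let $B$ and $B'$ be two values of $aA_{r+1}$. The shear that whitens $Y_{r+1}$ under $B$ turns its covariance under $B'$ into a matrix with off-diagonal block $B'-B$. By Fact 2.1, the two distributions are at TV distance at least $\min\{1,\|B-B'\|_F\}/100$.

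The values of $B$ for which the output is $\alpha$-accurate therefore lie in one Frobenius ball of radius $200\alpha$. Multiplying the volume of this ball by the largest value of the density of $B$ bounds its probability by
$$\Big(\frac{e(200\alpha)^2}{pm\,a^2v}\Big)^{pm/2}\le(8e\cdot10^{-4})^{pm/2}\le e^{-pm}.\qquad∎$$

**Lemma 5.2.** *Let $q$ be even and $d\ge8(r+1)kq$. Suppose each user holds $k$ independent copies of $X$. The resulting tower is $(\sigma,q)$-concealing with*
$$\sigma=Cr\,\kappa^{-1/r}\sqrt{kq/d}.$$
*If $r=1$, it is $(a\sigma,q)$-concealing.*

*Proof.* Regard each $\xi_t$ and $Y_t$ as a matrix with $k$ independent columns. Fix $t\le r$ and $\theta_{<t}$, and let $\omega=\theta_{>t}$. The data is a fixed linear function of $(\xi_{<t},Y_t)$, and $\xi_{<t}$ is independent of $Y_t$. After averaging over $\xi_{<t}$, we may assume that $f$ is a function of $Y_t$ alone. Define
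$$h(z,u,\omega)=\mathbb E[f(z,u+\eta Y_{t+1})\mid\omega]-\mathbb E[f(z,u+\eta Y_{t+1})].$$
Then $P_\theta f-P_tf=\mathbb E_zh(z,A_tz,\omega)$.

We compute a function $\psi$ for Lemma 3.4. Fix $z$, $u$ and $s$. Then $\mathbb E_gh(z,u+\sqrt s\,g,\omega)=F(\omega)-\mathbb EF$, where $F(\omega)=\mathbb E_Wf(z,u+W)$ and $W$ has $k$ independent centered Gaussian columns with covariance
$$S=sI+\eta^2(I+N')D'^2(I+N')^\top.$$
Here $N'$ is the trailing $(d-tm)\times(d-tm)$ submatrix of $N$, and $D'$ is diagonal with $\|D'\|\le1$.

Perturb $S$ in a symmetric direction $H$. The derivative of the log-density of $W$ is
$$\tfrac12\sum_{j=1}^k\big(W_j^\top S^{-1}HS^{-1}W_j-\mathrm{tr}(S^{-1}H)\big).$$
It has mean zero and variance $\frac k2\|S^{-1/2}HS^{-1/2}\|_F^2$. Since $|f|\le1$ and $S\succeq sI$, the corresponding derivative of $F$ has absolute value at most $\sqrt{k/2}\,\|H\|_F/s$.

Perturbing $N'$ in a direction $E$ gives $\|H\|_F\le2\eta^2(1+\|N'\|)\|E\|_F$. The nonzero entries of $N'$ are the coordinates of $\omega$, multiplied by $1$ or by $a\le1$. Thus
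$$|\nabla F(\omega)|\le\sqrt{2k}\,\eta^2(1+\|N'\|)/s.\tag{5.2}$$
Since $q\le d$, Facts 2.2 and 2.4 allow us to take $\psi(z,s)=C\eta^2\sqrt{kqv}/s$.

Our assumption gives $kq\le m/4$. By Lemma 3.4 and Fact 2.3,
$$\|P_\theta f-P_tf\|_q\le C\eta^2\sqrt{kq/v}\;\|1/\lambda\|_q\le C\eta^2\sqrt{kqd}/m.$$
The first claim follows from $m\ge d/(4(r+1))$ and $\eta^2\le9\kappa^{-1/r}$. If $r=1$, every coordinate of $\omega$ is multiplied by $a$, so (5.2) improves by that factor. ∎

We can now prove the lower bounds. In the rest of this section, $\kappa\ge9$ and $\alpha\le\alpha_0$.

**Theorem 5.3.** *Consider an $r$-round $\alpha$-learner for $\mathcal G_{d,\kappa}$ in which each user holds $k$ samples, where $d\ge16(r+1)k$.*

1. *If it is a local protocol, then $nk\ge c\,d\,\kappa^{2/r}/(r^3\varepsilon^2)$.*
2. *If it uses batched sums with $\delta\le1/(40n)$, then $n\sqrt k\ge c\sqrt d\,\kappa^{1/r}/(r\varepsilon)$.*
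3. *If it uses statistical queries, $k=1$ and $d\ge Cr\log(2Q)$, then $\tau\le Cr\,\kappa^{-1/r}\sqrt{\log(2Q)/d}$.*

*Proof.* Combine Lemmas 5.1 and 5.2 with Corollary 3.3. For the first two parts take $q=2$. For the third, let $q$ be the least even integer above $\ln(10Q)$. Then $Q(\sigma/\tau)^q\ge1/10$ implies $\tau\le e\sigma$. ∎

With one round, the fact that a blind output almost never succeeds gives the optimal dependence on every parameter.

**Theorem 5.4.** *For $d\ge32$, a one-round local $\alpha$-learner for $\mathcal G_{d,\kappa}$ needs $n\ge c\,d^4\kappa^2/(\alpha^2\varepsilon^2)$.*

*Proof.* The learner succeeds with probability at least $0.64$ under $(\theta,T)$, and at most $e^{-pm}$ under $(\theta,\tilde T)$. By data processing, the KL divergence between these laws is at least $0.64\,pm-\ln2\ge cd^2$. By Lemmas 3.2 and 5.2, it is at most
$$Cn\varepsilon^2\cdot\frac{a^2}{\kappa^2d}\le\frac{Cn\varepsilon^2\alpha^2}{\kappa^2d^2}.\qquad∎$$

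Gaussian compositions need a further argument. Conditioned on an earlier noisy sum, the users' samples are no longer independent. Replacing the users one at a time then multiplies the error by about $n$ in each round. We absorb this loss by applying Lemma 5.2 with $q$ of order $\log\kappa$. The proof is in Appendix B.

**Theorem 5.5.** *For every $r$ there is a constant $C_r$ such that the following holds. If $d\ge C_r\log\kappa$, then every $r$-round Gaussian composition that is an $\alpha$-learner for $\mathcal G_{d,\kappa}$ has*
$$n\ge\kappa^{1/r}\exp\big(-C_r\sqrt{\log\kappa}\big).$$

## 6 A matching algorithm

We now analyze recursive preconditioning [KLSU19, BDKU20] with a prescribed number of rounds. Each round estimates the covariance of the partially whitened data. The following routine estimate is proved in Appendix C.

**Lemma 6.1.** *Let $\gamma,\zeta\in(0,1/8]$ and let $B\succeq\Sigma$ be known. In one round, with probability at least $1-1/(10r)$, one can compute a symmetric matrix $M$ with*
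$$(1-\zeta)\Sigma-\gamma B\preceq M\preceq(1+\zeta)\Sigma+\gamma B.$$
*This takes $\tilde O(d^3/\gamma^2\varepsilon^2)$ users in the local model, or $\tilde O(d/\zeta^2+d^{3/2}/\gamma\varepsilon)$ users with a Gaussian noisy sum, or $d^2$ statistical queries with $1/\tau=\tilde O(d/\gamma)$. Here $\tilde O$ also hides factors logarithmic in $1/\gamma\zeta$.*

**Algorithm 1** (Recursive preconditioning in $r$ rounds).

1. Set $\zeta=\alpha/(8\sqrt d)$, $\gamma=\min\{\zeta/6,\ (\zeta/\kappa)^{1/r}/4\}$ and $B_0=\kappa I$.
2. For $t=1,\dots,r$, obtain $M_t$ from Lemma 6.1 with $B=B_{t-1}$, and set $B_t=2(M_t+\gamma B_{t-1})$. If $B_t$ is not positive definite, fail.
3. Return $\mathcal N(0,M_r)$, or fail if $M_r$ is not positive definite.

**Theorem 6.2.** *Algorithm 1 is an $r$-round $\alpha$-learner for $\mathcal G_{d,\kappa}$. It can be implemented*

1. *as a local protocol with $n=\tilde O\big(d^4/\alpha^2+d^3(\kappa\sqrt d/\alpha)^{2/r}\big)/\varepsilon^2$ users, each sending one bit;*
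2. *with $(\varepsilon,\delta)$-DP, by batched sums or a Gaussian composition, with $n=\tilde O\big(d^2/\alpha^2+d^2/\alpha\varepsilon+d^{3/2}(\kappa\sqrt d/\alpha)^{1/r}/\varepsilon\big)$;*
3. *with $rd^2$ statistical queries and $1/\tau=\tilde O\big(d^{3/2}/\alpha+d(\kappa\sqrt d/\alpha)^{1/r}\big)$.*

*Proof.* As long as the rounds succeed, $\Sigma\preceq B_t\preceq3\Sigma+4\gamma B_{t-1}$. So Lemma 6.1 applies in every round, and all rounds succeed with probability at least $0.9$. Since $4\gamma\le1/2$ and $B_0\preceq\kappa\Sigma$, induction gives $B_t\preceq(6+(4\gamma)^t\kappa)\Sigma$. Hence
$$\|\Sigma^{-1/2}M_r\Sigma^{-1/2}-I\|\le\zeta+6\gamma+(4\gamma)^r\kappa\le3\zeta.$$
The Frobenius norm is then at most $3\alpha/8$, and Fact 2.1 bounds the TV distance by $\alpha$. Substituting $\gamma$ and $\zeta$ into Lemma 6.1 gives the three costs. ∎

**Corollary 6.3.** *Let $d\ge3$ and $\alpha\le1/3$. There is $n_0=\tilde O(d^4/\alpha^2\varepsilon^2)$, with a hidden factor polylogarithmic in $d\kappa/\alpha\varepsilon$, such that the following holds for all $n\ge n_0$. The least number of rounds of a local $\alpha$-learner for $\mathcal G_{d,\kappa}$ with $n$ users is $\Theta(1+\log\kappa/\log(n\varepsilon^2))$.*

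*Proof.* Let $\Lambda\ge2+\ln\kappa$ bound the hidden factor in Theorem 6.2(1) for all $r\le5+8\ln\kappa$. Put $H=n\varepsilon^2$, and assume $H\ge(2\Lambda)^4d^4/\alpha^2$.

For the upper bound take $r=\lceil4+8\ln\kappa/\ln H\rceil$. Since $\sqrt d/\alpha\le\sqrt H$, we have $(\kappa\sqrt d/\alpha)^{2/r}\le H^{1/4}$. Also $\Lambda d^3\le H^{3/4}/2$ and $\Lambda d^4/\alpha^2\le H/2$. So $n$ users suffice.

For the lower bound, either $r\ge c\ln\kappa$ and we are done, or Theorem 4.2 applies and $r\le H$. In the second case $c\kappa^{1/(2r)}\le rH\le H^2$, which gives $r\ge c\ln\kappa/\ln H$. ∎

## A Missing proof from Section 3

*Proof of Lemma 3.2.* In each model we generate $\tilde T$ by an ideal process that uses $P_t$ in place of $P_\theta$ in round $t$. The ideal history before round $t$ depends only on $\theta_{<t}$ and independent coins. So $\tilde T$ is blind. Moreover, given $\theta_{<t}$ and this history, $\theta_{\ge t}$ still has its prior law. We may therefore apply Definition 3.1 to any function determined by the ideal history. In round $t$, write $\Delta=P_\theta-P_t$, and note that $\Delta$ annihilates constants.

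**Local protocols.** Fix a reference input $x_0$. Given the data, the probability of a history is a product with one factor for each user. Fix a user and a possible history before round $t$. Let $L(x)$ be that user's factor on input $x$, divided by its value at $x_0$. Let $L_y(x)$ be the same quantity after the user next sends $y$, and let $\nu$ be the law of that message on input $x_0$. By privacy, $L$ and $L_y$ take values in $[e^{-\varepsilon},e^\varepsilon]$ whenever $\nu(y)>0$. Messages with $\nu(y)=0$ never occur.

Given $\theta$ and the history, the users are independent, and this user's data has law proportional to $L\,dP_\theta$. The next message equals $y$ with probability $\nu(y)\pi(y)$, and in the ideal process with probability $\nu(y)\tilde\pi(y)$, where
$$\pi(y)=\frac{P_\theta L_y}{P_\theta L},\qquad\tilde\pi(y)=\frac{P_tL_y}{P_tL}.$$
Both ratios lie in $[e^{-2},e^2]$, and $|\pi(y)-\tilde\pi(y)|\le C(|\Delta L_y|+|\Delta L|)$. Since $|L-1|$ and $|L_y-1|$ are at most $2\varepsilon$, concealment gives $\mathbb E(\pi(y)-\tilde\pi(y))^2\le C\varepsilon^2\sigma^2$.

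The KL divergence between the two message laws, in either direction, is at most $e^2\sum_y\nu(y)(\pi(y)-\tilde\pi(y))^2$. Summing over users and rounds with the chain rule,
$$D_{\rm KL}\big((\theta,\tilde T)\,\|\,(\theta,T)\big)\le Cnr\varepsilon^2\sigma^2.$$
Pinsker's inequality gives the first claim. If $r=1$, the history consists only of the analyst's coins, so the same bound holds with the arguments reversed.

**Batched sums.** Let $\mathcal K$ be the channel $x\mapsto f(x)+Z$ chosen in round $t$, and let $n_t$ be the batch size. Change the users from $P_\theta$ to $P_t$ one at a time. At each step the other users add the same independent vector to both sums. So the two outputs of the round are within TV distance $n_t\,d_{\rm TV}(\mathcal KP_\theta,\mathcal KP_t)$.

Let $\nu=\mathcal K(x_0)$. Let $\ell_y(x)$ be the density at $y$ of the absolutely continuous part of $\mathcal K(x)$ with respect to $\nu$, clipped to $[e^{-\varepsilon},e^\varepsilon]$. By privacy, the positive and negative parts of $\mathcal K(x)-\ell_y(x)\nu(dy)$ each have mass at most $\delta$. Thus
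$$d_{\rm TV}(\mathcal KP_\theta,\mathcal KP_t)\le2\delta+\tfrac12\int|\Delta\ell_y|\,\nu(dy).$$
Given the ideal history, the right side has expectation at most $2\delta+\varepsilon\sigma$. Couple the two processes round by round and use $\sum_tn_t\le n$.

**Statistical queries.** In round $t$ the oracle returns $P_tf$ if this is within $\tau$ of $P_\theta f$, and returns $P_\theta f$ otherwise. The ideal process always returns $P_tf$. By Markov's inequality, each ideal answer is invalid with probability at most $(\sigma/\tau)^q$. A union bound finishes the proof. ∎

## B Missing proof from Section 5

*Proof of Theorem 5.5.* We may assume $n\le\kappa^{1/r}$. Choose an even $q=O_r(\log\kappa)$ large enough that, with $K=\exp((r^2+1)\sqrt q)$,
$$(16nK)^re^{-q}\le1/10.$$
For large $C_r$, Lemma 5.2 shows that the tower of Section 5 is $(\sigma,q)$-concealing with $\sigma\le Cr\kappa^{-1/r}$. We will show that the learner fails if
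$$eK^2\sigma\le1/(2n).\tag{B.1}$$
The negation of (B.1) gives the claimed bound.

**Splitting the noise.** By averaging, fix the analyst's coins. Write the noise of round $s$ as $\sum_{j=1}^rZ_{s,j}$, where the $Z_{s,j}\sim\mathcal N(0,I/r)$ are independent. We draw these in advance as infinite sequences and use as many coordinates as needed. Let $f_s$ be the feature map of round $s$ and let $S_s=\sum_if_s(X_i)$. Define the view
$$V_t=\Big(\big(S_s+\textstyle\sum_{j\le t}Z_{s,j}\big)_{s\le t},\ (Z_{s,j})_{s\le r,\ j>t}\Big).$$
Then $V_0$ is pure noise and $V_r$ is the transcript. Also, $V_{t-1}$ determines $f_1,\dots,f_t$ and all the $Z_{s,t}$.

A *$t$-assignment* has at most $n$ users and gives each of them one of the distributions $P_t,\dots,P_r,P_\theta$, according to a fixed pattern. The samples are independent given $\theta$. Its *ideal version* gives $P_t$ to the same number of users. In the ideal version, $(\theta_{\le t},V_t)$ is independent of $\theta_{>t}$.

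**Claim.** *For every $t$-assignment and every event $E$ determined by $(\theta,V_t)$,*
$$\mathbb P[E]\le2\,\mathbb P_{\rm ideal}[E]+\beta_t,\qquad\beta_t=(16nK)^te^{-q}.$$

The case $t=0$ is immediate. For $t\ge1$, we switch the users to $P_t$ one at a time. Consider one switch, of a user whose current distribution is $P$. Let $\mathbb E_0$ denote expectation in the experiment from which this user is absent.

If the user is present with input $x$, the only effect on the first $t$ rounds is to shift each $Z_{s,t}$ by $f_s(x)$, for $s\le t$. Each shift is determined by earlier rounds, so the likelihood ratio is
$$G(x)=\prod_{s\le t}\exp\Big(r\langle Z_{s,t},f_s(x)\rangle-\tfrac r2|f_s(x)|^2\Big).$$
The probability of $E$ is therefore $\mathbb E_0[1_E\,PG]$ before the switch and $\mathbb E_0[1_E\,P_tG]$ after it. In the experiment without the user, the function $G$ is determined by $V_{t-1}$.

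Let $\bar G$ be $G$ clipped to $[1/K,K]$. For fixed $\theta$, $x$ and $u\ge1$, integrating the factors one at a time shows that $\mathbb E_0G(x)^{u+1}$ and $\mathbb E_0G(x)^{-u}$ are at most $e^{r^2u(u+1)/2}\le e^{r^2u^2}$. Taking $u=\sqrt q$,
$$\mathbb E_0|G(x)-\bar G(x)|\le K^{-u}\,\mathbb E_0\big[G(x)^{u+1}+G(x)^{-u}\big]\le2e^{-q}.\tag{B.2}$$

Let $\mathcal B$ be the event that $|P\bar G-P_t\bar G|>eK\sigma$. It is determined by $(\theta,V_{t-1})$, and the remaining users form a $(t-1)$-assignment. In the ideal version of that assignment, $\bar G$ is independent of $\theta_{\ge t}$ given $\theta_{<t}$. By Jensen's inequality, Definition 3.1 also holds with $P$ in place of $P_\theta$. So $\mathcal B$ has ideal probability at most $e^{-q}$. By induction, its probability in the experiment without the user is at most $2e^{-q}+\beta_{t-1}$.

Outside $\mathcal B$, the bounds (B.1) and $P_t\bar G\ge1/K$ give $P\bar G\le(1+\frac1{2n})P_t\bar G$. On $\mathcal B$ we use $P\bar G\le K$. Together with (B.2), this yields
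$$\mathbb E_0[1_E\,PG]\le\Big(1+\frac1{2n}\Big)\mathbb E_0[1_E\,P_tG]+K(7e^{-q}+\beta_{t-1}).$$
Over at most $n$ switches, the multiplicative loss is at most $2$. The additive loss is at most $2nK(7e^{-q}+\beta_{t-1})\le\beta_t$. This proves the claim.

Finally, apply the claim with $t=r$, all users drawn from $P_\theta$, and $E$ the event that the learner succeeds. By Lemma 5.1, $\mathbb P[E]\le2e^{-pm}+1/10<0.64$. This is a contradiction. ∎

## C Missing proof from Section 6

*Proof of Lemma 6.1.* Put $y=B^{-1/2}x$, so that $y\sim\mathcal N(0,S)$ with $S\preceq I$. It suffices to find a symmetric $M'$ with $(1-\zeta)S-\gamma I\preceq M'\preceq(1+\zeta)S+\gamma I$, and to return $M=B^{1/2}M'B^{1/2}$.

Each product $y_iy_j$ has subexponential norm $O(1)$. Let $\phi_{ij}$ be this product clipped to $[-R,R]$, where $R=C\log(d/\gamma)$. Then $|\mathbb E\phi_{ij}-S_{ij}|\le\gamma/(2d)$, so the matrix of biases has norm at most $\gamma/2$.

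**Statistical queries.** Query each $\phi_{ij}/R$ with tolerance $\gamma/(2dR)$. The resulting error matrix has norm at most $\gamma/2$.

**Local protocols.** Assign $n'$ fresh users to each pair $i\le j$. Each sends a random sign with mean $\tanh(\varepsilon/2)\,\phi_{ij}/R$, which is $\varepsilon$-DP. The rescaled averages are independent unbiased estimates of the $\mathbb E\phi_{ij}$. Their errors have subgaussian norm $O(R/\varepsilon\sqrt{n'})$. By [Ver18, Corollary 4.4.8], with the required probability the error matrix has norm $O\big(R\sqrt{d+\log(10r)}/\varepsilon\sqrt{n'}\big)$. So $n'=\tilde O(d/\gamma^2\varepsilon^2)$ suffices.

**Noisy sums.** With $n'$ users, let $R'=C(d+\log(10rn'))$ and $f(x)=yy^\top1[|y|^2\le R']/R'$. Add Gaussian noise of standard deviation $C\sqrt{r\log(2/\delta)}/\varepsilon$ to each entry of the sum. This gives $(\varepsilon,\delta)$-DP even under $r$-fold composition [BS16]. Multiply by $R'/n'$ and symmetrize to obtain $M'$.

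For $n'=\tilde O(d/\zeta^2+d^{3/2}/\gamma\varepsilon)$, the following three events hold with the required probability [Ver18, §3.1, §4.4, §4.7].

- Every sample satisfies $|\Sigma^{-1/2}x|^2\le R'$, so none is discarded.
- The empirical covariance lies between $(1-\zeta)\Sigma$ and $(1+\zeta)\Sigma$.
- The rescaled noise has norm at most $\gamma$.

Together they give the required bounds on $M'$. The first two events do not involve $B$, so the same users may also be reused in every round. ∎
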